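\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\eps{\epsilon}
\def\Mk{M_{\mathrm{known}}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\kl}{kl}

\title{On the Memory Cost of Holding One Coin at a Time\\ in the Most Biased Coin Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the most biased coin problem, a fraction $\alpha$ of the coins in an infinite bag are heavy, with bias $\theta_0+\eps$, and the rest have bias $\theta_0$. Jamieson, Haas and Recht showed that a player who knows none of these parameters, and holds only one coin at a time, can find a heavy coin with a nearly optimal number of flips. We ask what the one-coin rule costs in memory, measured by the number of states of the player. Let $\delta$ be the error probability and $\lambda=\log\frac1{\alpha\delta}$. If $\theta_0$ is known, or if two coins may be held, then $\Theta(\lambda/\eps)$ states are necessary and sufficient. With one coin, unknown $\theta_0$ and $T$ flips in expectation, the answer is
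\[
\Theta\Big(\frac{\lambda}{\eps}+\frac{\lambda^2}{\eps^2\log(\eps^2T/\delta)}\Big).
\]
So the rule squares the dependence on the gap, and removing the penalty takes exponentially many flips. When heavy coins are rare and the number of flips is nearly optimal, we find the sharp constant: $(\frac23+o(1))\log(1/\alpha)/\eps^2$ states. When all parameters are unknown and $H=1/(\alpha\eps^2)$, procedures with nearly optimal flips need $H^{1\pm o(1)}$ states with one coin and $H^{1/2\pm o(1)}$ with two.
\end{abstract}

\section{Introduction}

A player draws coins from an infinite bag. Each coin is independently heavy, with bias $\theta_1$, with probability $\alpha$, and is otherwise light, with bias $\theta_0=\theta_1-\eps$. She flips coins until she is ready to name one as heavy, and she may be wrong with probability at most $\delta$. When the parameters are known, Chandrasekaran and Karp \cite{CK} solve this problem with an expected number of flips of order
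\[
T_0=\frac{1}{\eps^2}\Big(\frac1\alpha+\log\frac1\delta\Big).
\]
Jamieson, Haas and Recht \cite{JHR} lose only logarithmic factors when the parameters are unknown. Their algorithms also obey a restrictive rule: a coin must be given up for good before the next is drawn.

Judged by flips, this rule is almost free. But their basic algorithm first estimates $\theta_0$, stores the estimate, and then keeps a running sum for each candidate coin. A player with two hands could skip the estimate. She would keep one coin as a reference and flip it against each candidate, so that the coin holds the baseline for her. \emph{Must a player with one hand pay for the missing coin in memory?}

There is a reason to think not. Suppose the player declares the first coin whose first $\lceil\lambda/\eps\rceil$ flips are all heads, where $\lambda=\log\frac1{\alpha\delta}$. Since $\theta_0/\theta_1\le e^{-\eps}$, she errs with probability at most $\delta$ whatever $\theta_0$ is. She holds one coin, estimates nothing, and uses $\lceil\lambda/\eps\rceil$ states, which is of optimal order even when all parameters are known. She is also exponentially slow. We show that this slowness is forced, and we determine the whole trade-off. Our contributions are as follows (see Table~\ref{tab}).

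\begin{itemize}
\item For every budget $T$ above a constant multiple of $T_0$, we determine the number of states up to an absolute constant, jointly in $\alpha,\eps,\delta$ and $T$. At $T\asymp T_0$ it is $\lambda/\eps^2$ with one coin and unknown $\theta_0$. It falls to $\lambda/\eps$ if either handicap is lifted.
\item When heavy coins are rare, we determine the leading constant, which is $2/3$.
\item For procedures that know no parameters and use a nearly optimal number of flips, we show that the one-coin rule doubles the number of bits of memory, from $\frac12\log_2H$ to $\log_2H$ to first order. This holds even on bags whose gap is a constant.
\end{itemize}

\subsection{Motivation and Related Work}

The one-coin rule describes a receiver that tunes to one channel at a time, or an employer who cannot recall a dismissed worker. It is standard in quickest search \cite{LPXG,MTN}. Later work on infinite reservoirs \cite{dH,GS} counts samples and does not restrict memory. Assadi and Wang \cite{AW} study streaming algorithms that store very few coins. We ask how a stored coin trades against ordinary memory, a question we have not found in the literature.

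We use the finite-memory model of Hellman and Cover \cite{HC}, which is surveyed in \cite{BOS2}. They showed that separating two known biases at distance $\eps$ takes order $1/\eps$ states, and they also treated a two-armed bandit with two known distributions \cite{CH}. Our Theorem~\ref{thm:known} is their bound adapted to a bag.

The closest earlier result is that of Leighton and Rivest \cite{LR}: estimating a bias with mean squared error $\eps^2$ takes order $1/\eps^2$ states. Jain and Tyagi \cite{JT} study this gap between testing and estimation, and Berg, Ordentlich and Shayevitz \cite{BOS1} attain the bound deterministically. Finding a heavy coin does not require such an estimate, as the run-of-heads rule shows. Indeed, for constant $\alpha,\delta$ and $T=\eps^{-3}$ our answer is $\Theta(\eps^{-2}/\log\frac1\eps)$, which is below the cost of estimation. For rare heavy coins and $T\asymp T_0$ it is above that cost.

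We take from \cite{LR} the use of Markov chain tree formulas to bound memory. Aaronson and Drucker \cite{AD} also study acceptance probabilities as rational functions of a bias. Our algorithms combine familiar parts: the reference estimate and the ``landmarks'' of \cite{JHR}, the restarted random walk of \cite{CK,LPXG,MTN}, and a noisy binary search in the spirit of \cite{KK,BOS1}.

\subsection{Preliminaries}

Logarithms are natural. Write $\logit\theta=\log\frac{\theta}{1-\theta}$, and let $\sigma$ be its inverse, so that $\sigma'=\sigma(1-\sigma)$. The KL divergence between Bernoulli laws is written $\kl$. We use two elementary tools.

\begin{lemma}\label{lem:tree}
Consider a finite Markov chain that depends on $\theta\in(0,1)$ and in which every state can reach an absorbing state. Suppose that at most $n$ rows of the transition matrix depend on $\theta$, and that each of them has the form $(1-\theta)p_0+\theta p_1$ for probability vectors $p_0,p_1$. Then all absorption probabilities have the form
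\[
P(e^u)/Q(e^u),\qquad u=\logit\theta,
\]
with a common denominator $Q$, where $P$ and $Q$ are polynomials of degree at most $n$ with nonnegative coefficients.
\end{lemma}

The logarithm of a nonnegative combination of exponentials of linear functions is convex. In particular $q(u)=\log Q(e^u)$ is convex, and $0\le q'\le n$. For a smooth convex function $q$ and $a,b>0$, define the height of a chord above the graph by
\[
\Gamma_q(x;a,b)=\frac{b\,q(x-a)+a\,q(x+b)}{a+b}-q(x).
\]

\begin{lemma}\label{lem:chord}
$\Gamma_q$ is nonnegative and nondecreasing in $a$ and in $b$. Moreover
\[
\int_{x_1}^{x_2}\Gamma_q(x;a,b)\,dx\le\frac{ab}{2}\big(q'(x_2+b)-q'(x_1-a)\big).
\]
\end{lemma}

\subsection{The Finite-Memory Problem Statement}

A \emph{bag} is a triple $(\alpha,\theta_0,\theta_1)$ with $0<\alpha\le1/2$ and $0<\theta_0<\theta_1<1$. A \emph{$k$-coin procedure with $M$ states} has the form of Algorithm 1. For $k=1$ this is the protocol of \cite{JHR} with bounded memory.

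\begin{framed}
\noindent\textbf{Algorithm 1: form of a $k$-coin procedure.}\\
Each state $s\in\{1,\dots,M\}$ is assigned one of $k$ slots.\\
\textbf{Initialize} $s=1$, with a fresh coin in each slot.\\
\textbf{Repeat:} flip the coin in the slot of $s$. With probabilities that depend only on $s$ and the outcome, either
\begin{enumerate}
\item declare one of the held coins heavy and halt, or
\item replace a possibly empty set of held coins by fresh ones, and move to a next state.
\end{enumerate}
\end{framed}

As in \cite{HC,LR}, randomness and the transition table are free, but a clock must be paid for in states. A free clock gives a very different model \cite{Cov}.

\begin{definition}
A procedure is \emph{$(\delta,T)$-correct} on a bag if it declares a heavy coin with probability at least $1-\delta$ and makes at most $T$ flips in expectation. Let $M_k=M_k(\alpha,\eps,\delta,T)$ be the least number of states of a $k$-coin procedure that is $(\delta,T)$-correct on $(\alpha,\theta_0,\theta_0+\eps)$ for every $\theta_0\in(0,1-\eps)$. Let $\Mk$ be the least number of states that suffices for every $\theta_0$ when the procedure holds one coin and may depend on $\theta_0$.
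\end{definition}

In these quantities we always take $\delta\le1/4$ and $\eps\le1/10$. We write
\[
\lambda=\log\frac1{\alpha\delta},\qquad L=\log\frac{\eps^2T}{\delta},\qquad H=\frac1{\alpha\eps^2}.
\]
Proofs are collected in the appendices.

\section{Lower bounds}

We begin with a bound that holds under full knowledge. We then withhold $\theta_0$, and finally all the parameters.

\subsection{Memory when parameters are known}

\begin{theorem}\label{thm:known}
A procedure with one or two coins that is $(\delta,T)$-correct on $(\alpha,\frac12,\frac12+\eps)$ for some finite $T$ has at least $\lambda/(20\eps)$ states. In particular, $\Mk$, $M_1$ and $M_2$ are all at least $\lambda/(20\eps)$.
\end{theorem}

\subsection{Memory with one coin when $\theta_0$ is unknown}

The next theorem is our main lower bound. It allows the procedure to know $\alpha$ and $\eps$ exactly.

\begin{theorem}\label{thm:trade}
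For every $T\ge H$,
\[
M_1\ge\frac{\lambda^2}{5760\,\eps^2L}.
\]
\end{theorem}

The idea is as follows. The probability that a coin is declared, as a function of its bias, must grow by a factor of about $e^\lambda$ between $\theta_0$ and $\theta_1$. The flip budget prevents this growth from continuing much beyond $\theta_1+\eps L/\lambda$. So the logarithm of that probability bends downward, and only the denominator in Lemma~\ref{lem:tree} can make it do so. Thus $q'$ increases by order $\lambda/\eps$ in a window of width $\eps L/\lambda$. What the procedure learns from earlier coins changes the numerator but never the denominator. The same $q$ must therefore bend in every window, while its slope can increase by only $M$ in total.

To obtain a sharp constant we also account for the memory carried from one coin to the next. We say that the parameters are in the \emph{rare regime} if $\delta$ is fixed and
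\[
\alpha\to0,\qquad\eps\to0,\qquad T/H\to\infty,\qquad\log T=(1+o(1))\log(1/\alpha).
\]
For example, one may take $T=H\log H$ and any $\eps\to0$ with $\log(1/\eps)=o(\log(1/\alpha))$.

\begin{theorem}\label{thm:sharplow}
In the rare regime, $M_1\ge(\frac23-o(1))\log(1/\alpha)/\eps^2$.
\end{theorem}

\subsection{Memory when $\alpha,\theta_0,\theta_1$ are unknown}

For procedures that must work on all bags, we allow the states $1,2,3,\dots$. Let $S$ be the largest state visited in a run, so that the run uses about $\log_2S$ bits. The numbering of the states is up to the procedure.

\begin{definition}
Fix $\delta$. A procedure is \emph{efficient} if it declares a heavy coin with probability at least $1-\delta$ on every bag and, for each $\eta>0$, there is a $C_\eta$ such that it makes at most $C_\eta H^{1+\eta}$ flips in expectation on every bag.
\end{definition}

This is the guarantee of the fully adaptive algorithm of \cite{JHR}, with room to spare.

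\begin{theorem}\label{thm:freelow}
Fix an efficient $k$-coin procedure, where $k\in\{1,2\}$, and fix $\eta\in(0,\frac12)$. Let $\alpha\le1/2$ and $\eps\le1/10$ vary so that $H\to\infty$. Then, for all $\theta_0\in[\frac14,\frac34]$ outside a set of measure $o(1)$,
\[
\P\big(S>H^{1/k-\eta}\big)\ge1-\delta-o(1)\qquad\text{on the bag }(\alpha,\theta_0,\theta_0+\eps).
\]
\end{theorem}

\begin{remark}
Take $\eps=1/10$. A one-coin procedure that knows $\alpha$ and $\eps$ needs only $O(\log(1/\alpha))$ states, while an efficient one needs $\alpha^{-1+o(1)}$. Long before time $H$, such a bag is indistinguishable from a bag of identical coins. During that time an efficient procedure has to check for gaps as small as about $H^{-1/2}$, and it pays the memory for doing so.
\end{remark}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}\hline
\textbf{Unknown} & \textbf{Coins} & \textbf{States} & \textbf{Theorems}\\\hline
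nothing & 1 & $\Theta(\lambda/\eps)$ & \ref{thm:known}, \ref{thm:upper}\\\hline
$\theta_0$ & 2 & $\Theta(\lambda/\eps)$ & \ref{thm:known}, \ref{thm:upper}\\\hline
$\theta_0$ & 1 & $\Theta\big(\lambda/\eps+\lambda^2/(\eps^2L)\big)$ & \ref{thm:known}, \ref{thm:trade}, \ref{thm:upper}\\\hline
$\theta_0$ (rare regime) & 1 & $(\frac23+o(1))\log(1/\alpha)/\eps^2$ & \ref{thm:sharplow}, \ref{thm:sharpup}\\\hline
$\alpha,\theta_0,\theta_1$ & 2 & $H^{1/2\pm o(1)}$ & \ref{thm:freelow}, \ref{thm:freeup}\\\hline
$\alpha,\theta_0,\theta_1$ & 1 & $H^{1\pm o(1)}$ & \ref{thm:freelow}, \ref{thm:freeup}\\\hline
\end{tabular}
\caption{Memory needed to find a heavy coin. The first three rows hold for all $T\ge CT_0$, where $C$ is an absolute constant. The last two concern efficient procedures.}
\label{tab}
\end{table}

\section{Upper bounds and algorithms}

We now match each lower bound. The algorithms extend to samples in $[0,1]$, since a sample $x$ can be replaced by a random bit of mean $x$ at no cost in memory.

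Our basic device is the \emph{$t$-walk}, for $t\in[0,\frac32]$. After a flip $X\in\{0,1\}$, it moves a counter up with probability $\frac12+\frac{X-t}4$ and down otherwise. On a coin of bias $\theta$ its drift is $(\theta-t)/2$. A binary search built from these walks gives the following subroutine.

\begin{lemma}\label{lem:locate}
For $w,\beta\in(0,\frac12]$ there is a routine $\textsc{Locate}(w,\beta)$ that flips a single coin of unknown bias $\theta$ and returns one of $O(1/w)$ values $x\in[0,1]$. With probability at least $1-\beta$ it is \emph{accurate}, meaning that $\theta\le x\le\theta+w$. Its number of states and its expected number of flips are both $O(w^{-2}\log(1/\beta))$.
\end{lemma}

\subsection{Strategies when $\alpha$ and $\eps$ are known}

\begin{framed}
\noindent\textbf{Algorithm 2: one round.}\\
\textbf{Given} $\alpha,\eps,\delta$, a resolution $w$, and a mean duration $T'$.\\
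\textbf{Set} $J=1+\lceil\frac4\eps\log\frac{16}{\alpha\delta}\rceil$. After every flip below, abort the round with probability $1/T'$.
\begin{enumerate}
\item Draw a reference coin, run $\textsc{Locate}(w,\delta/16)$ on it to get $x$, and store $t=x+\eps/2$.
\item Replace the coin by a fresh candidate and set the counter to $1$.
\item Run the $t$-walk on the candidate. If the counter reaches $J$, declare the candidate. If it reaches $0$, return to step 2.
\end{enumerate}
\textbf{Version for known $\theta_0$.} Skip step 1 and take $t=\theta_0+\eps/2$.\\
\textbf{Version for two coins.} Keep the reference coin in the second slot and do not run \textsc{Locate}. Before each step of the walk, flip the reference coin to get $Y$, and use $Y+\eps/2$ in place of $t$.
\end{framed}

We repeat rounds, with fresh coins, until one declares. The one-coin version stores a pair consisting of a threshold and a counter, which takes $O(J/w)$ states. A coarser resolution saves states. But it may place the threshold above $\theta_1$, and then even a heavy coin must climb against the drift.

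\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for all $T\ge CT_0$,
\[
\Mk,\ M_2\le\frac{C\lambda}{\eps}\qquad\text{and}\qquad M_1\le C\Big(\frac\lambda\eps+\frac{\lambda^2}{\eps^2L}\Big).
\]
\end{theorem}

For the sharp constant we space the thresholds $\eps/2$ apart and use a different walk, whose height at threshold $t$ is about $2t(1-t)\log(1/\alpha)/\eps$. The constant is then $4\int_0^1t(1-t)\,dt$.

\begin{theorem}\label{thm:sharpup}
In the rare regime, $M_1\le(\frac23+o(1))\log(1/\alpha)/\eps^2$.
\end{theorem}

\subsection{Strategies when $\alpha,\theta_0,\theta_1$ are unknown}

Following \cite{JHR}, we double a guess for $H$ and cover the pairs $(\alpha,\eps)$ consistent with it by landmarks.

\begin{framed}
\noindent\textbf{Algorithm 3: all parameters unknown.}\\
\textbf{Given} $\delta$ and $k\in\{1,2\}$. Let $c>0$ be a small absolute constant.\\
\textbf{For} stages $\ell=8,9,\dots$, and \textbf{for} $i=1,\dots,\ell-7$:
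\begin{enumerate}
\item Set $\alpha_i=2^{-i}$, $\eps_i=2^{(i-\ell)/2}$ and $\delta_\ell=c\,\delta\,4^{-\ell}$.
\item Run twelve $k$-coin rounds with inputs $\alpha_i,\eps_i,\delta_\ell$, $w=\eps_i/4$ and $T'=C\,T_0(\alpha_i,\eps_i,\delta_\ell)$. Halt if a coin is declared.
\end{enumerate}
Each round has its own states, and the rounds are numbered in order of execution.
\end{framed}

\begin{theorem}\label{thm:freeup}
On every bag, Algorithm 3 declares a heavy coin with probability at least $1-\delta$, makes $O(H\log(H/\delta))$ flips in expectation, and satisfies $\E S=O(H^{1/k}\log(H/\delta))$.
\end{theorem}

\section{Conclusion}

Neither an unknown baseline nor the one-coin rule changes the order of the memory needed to find a heavy coin. Together they multiply it by $1/\eps$ when the number of flips is of order $T_0$, and the penalty decays only logarithmically in the budget. We have not determined the leading constant outside the rare regime. We also leave open the trade-off between memory and flips for the detection problem of \cite{JHR}, in which one only has to decide whether the bag is a mixture.

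\appendix

\section{Proofs of Lower Bounds}

Whether a finite run has positive probability does not depend on the biases, as long as they lie in $(0,1)$. In the proofs of Theorems~\ref{thm:known}--\ref{thm:sharplow} we delete unreachable states. Since the expected number of flips is finite, every remaining state can then reach a declaration.

\subsection{Proofs of Lemmas \ref{lem:tree} and \ref{lem:chord}}

A \emph{forest} chooses one outgoing edge at each nonabsorbing state without creating a cycle. Its weight is the product of the chosen transition probabilities. The harmonic tree formula \cite[(1.9)]{PT} states that the probability of absorption at $j$ from $i$ equals the total weight of the forests in which $i$ leads to $j$, divided by the total weight of all forests. Each row that depends on $\theta$ equals $(1-\theta)(p_0+e^up_1)$ and contributes exactly one factor to every weight. Cancelling the powers of $1-\theta$ proves Lemma~\ref{lem:tree}.

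By Taylor's formula,
\[
\Gamma_q(x;a,b)=\int_{-a}^bK(y)\,q''(x+y)\,dy,\qquad K(y)=\frac{\min\{b(a+y),\,a(b-y)\}}{a+b}.
\]
On $[-a,b]$ the kernel $K$ is nonnegative and nondecreasing in $a$ and $b$, and its integral is $ab/2$. Integrating in $x$ proves Lemma~\ref{lem:chord}. \qed

\subsection{Proof of Theorem \ref{thm:known}}

Since $\lambda\ge\log8$,
\begin{equation}\label{eq:odds}
\log\frac{(1-\alpha)(1-\delta)}{\alpha\delta}\ge\lambda-\log\frac83\ge\frac\lambda2.
\end{equation}
Consider the chain that records the state and the types of the held coins, with absorbing states ``heavy declared'' and ``light declared''. Fix $\theta_0=1/2$ and let $u=\logit\theta_1$ vary. At most $2M$ rows depend on $\theta_1$. By Lemma~\ref{lem:tree}, the log-odds that the declared coin is heavy has derivative at most $2M$ in $u$.

At $u=0$ the types are independent of the run, so the odds are $\alpha/(1-\alpha)$. At $u=\logit(\frac12+\eps)\le5\eps$ they are at least $(1-\delta)/\delta$. By \eqref{eq:odds}, $10M\eps\ge\lambda/2$. \qed

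\subsection{Proof of Theorem \ref{thm:trade}}

Fix a one-coin procedure with $M$ states that is $(\delta,T)$-correct for every $\theta_0$. Its \emph{single-coin chain} follows the procedure for as long as it keeps the same coin. The absorbing states are ``declare'' and, for each $s'$, ``replace the coin and move to $s'$''. Let $Q$ be the denominator given by Lemma~\ref{lem:tree}, and let $q(x)=\log Q(e^x)$. For a coin of bias $\sigma(x)$ that is first flipped in state $s$, let $a_s(x)$ be the probability that it is declared and $\tau_s(x)$ its expected number of flips.

\medskip\noindent\textbf{Step 1: growth between the two biases.}
Fix $v\in[0,1]$ and take the bag with $\theta_1=\sigma(v)$. Write $u=\logit\theta_0=v-d$. We have $d\le6\eps$, because $\theta(1-\theta)\ge1/6$ on $[0.4,\sigma(1)]$. Let $V(s)$ be the expected number of coins first flipped in state $s$ on this bag, and put
\[
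A(x)=\sum_sV(s)\,a_s(x),\qquad x\in\R.
\]
By Lemma~\ref{lem:tree}, $\log A+q$ is convex. The type of a fresh coin is independent of the past, so
\begin{equation}\label{eq:flow}
\alpha A(v)\ge1-\delta,\qquad(1-\alpha)A(u)\le\delta,\qquad(1-\alpha)\sum_sV(s)\tau_s(u)\le T.
\end{equation}
By \eqref{eq:odds}, $\log A(v)-\log A(u)\ge\lambda/2$.

\medskip\noindent\textbf{Step 2: the growth cannot continue.}
Start a coin in state $s$, and compare the laws of its record under biases $\sigma(u)$ and $\sigma(x)$. By Wald's identity their KL divergence is $\tau_s(u)\kl(\sigma(u),\sigma(x))$. This is at most $\tau_s(u)(x-u)^2/8$, since $\sigma'\le1/4$. Data processing and the inequality $\kl(p,p')\ge(\sqrt p-\sqrt{p'})^2$ give
\[
a_s(x)\le2a_s(u)+\tau_s(u)(x-u)^2/4.
\]
Summing against $V$ and using \eqref{eq:flow}, we get $A(x)\le2A(u)+T(x-u)^2/2$, and hence
\[
A(x)/A(v)\le1+\alpha T(x-u)^2.
\]
Let $R=T/H\ge1$, so that $L=\lambda+\log R$. Set $\kappa=40L/\lambda$ and $W=6\kappa\eps$. Then $W+d\le12\kappa\eps$. Since $L\ge\lambda\ge\log8$,
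\[
\log\frac{A(v+W)}{A(v)}\le\log(145\kappa^2R)=\log232000+2\log\frac L\lambda+\log R\le6L+L+L\le\frac{\kappa\lambda}4.
\]

\medskip\noindent\textbf{Step 3: averaging over the bag.}
Apply the convexity of $\log A+q$ at the points $v-d$, $v$ and $v+W$. Since $d\kappa\le W$ and $d\le W$,
\[
\Gamma_q(v;6\eps,W)\ge\Gamma_q(v;d,W)\ge\frac{W\lambda/2-d\kappa\lambda/4}{W+d}\ge\frac\lambda8.
\]
The function $A$ depends on the bag, but $q$ does not. Integrating over $v\in[0,1]$, and using Lemma~\ref{lem:chord} with $0\le q'\le M$, gives
\[
\frac\lambda8\le3\eps WM=\frac{720\,\eps^2LM}{\lambda}. \tag*{\qed}
\]

\subsection{Proof of Theorem \ref{thm:sharplow}}

Keep $a_s$ and $q$ from the previous proof.

\medskip\noindent\textbf{Step 1: a convex function of two biases.}
Suppose that each fresh coin is \emph{marked} with probability $\alpha$, that marked coins have bias $\sigma(y)$, and that the others have bias $\sigma(x)$. Start the procedure in state $s$ with a fresh coin. Let $g_s(x,y)$ be the probability that it draws a marked coin and declares the first such coin. Then
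\[
g_s(x,y)=\sum_{s'}b_{s,s'}(x)\,a_{s'}(y),
\]
where $b_{s,s'}(x)$ is the probability that a first marked coin is drawn and is first flipped in state $s'$.

Consider a second chain on the $M$ states, in which every flip has bias $\sigma(x)$. It is absorbed at a declaration. At each replacement leading to a state $s'$, it is absorbed in a copy of $s'$ with probability $\alpha$. Let $Z$ be its denominator from Lemma~\ref{lem:tree}, and let $z(x)=\log Z(e^x)$, so that $0\le z'\le M$. Now $b_{s,s'}$ equals $\alpha\mathbf1_{s=s'}$ plus $1-\alpha$ times an absorption probability of this chain. So $g_s(x,y)Z(e^x)Q(e^y)$ is a polynomial in $e^x,e^y$ with nonnegative coefficients. Unless $g_s\equiv0$, the function
\[
\log g_s(x,y)+z(x)+q(y)
\]
is therefore jointly convex.

\medskip\noindent\textbf{Step 2: three values of $g_s$.}
Clearly $g_s\le1$. Also $g_s(x,x)\le\alpha$, because on the diagonal the marks are independent of the run.

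Now take the bag with $\theta_0=\sigma(u)$ and $\theta_1=\theta_0+\eps=\sigma(u+d)$, where $d=d(u)$. Cut the run into segments by starting a new one whenever a heavy coin is replaced. The expected number of segments is at most $1+\alpha T$. A segment that starts in state $s$ declares a heavy coin with conditional probability $g_s(u,u+d)$. So some $s=s(u)$ satisfies
\[
\log g_s(u,u+d)\ge-\Lambda,\qquad\Lambda:=\log\frac{1+\alpha T}{1-\delta}=o\big(\log(1/\alpha)\big).
\]
Fix $\rho>0$ and observe that
\[
(u,u+d)=\frac{\rho}{1+\rho}\Big(u+\frac d2,\ u+\frac d2\Big)+\frac1{1+\rho}\Big(u-\frac{\rho d}2,\ u+d+\frac{\rho d}2\Big).
\]
Convexity and the three bounds on $g_s$ give
\begin{equation}\label{eq:two}
\frac{\rho}{1+\rho}\log\frac1\alpha-\Lambda\le\Gamma_z\Big(u;\frac{\rho d}2,\frac d2\Big)+\Gamma_q\Big(u+d;\frac d2,\frac{\rho d}2\Big).
\end{equation}
The state $s$ does not appear in this inequality.

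\medskip\noindent\textbf{Step 3: integration.}
Fix a bounded interval $I=[x_1,x_2]$. Put $m_I=\min_I\sigma'$ and $D=\eps/m_I$, and note that $D\to0$. For $u\in[x_1+(\rho+2)D,\ x_2-(\rho+2)D]$ we have $d(u)\le D$. The map $u\mapsto u+d(u)$ has derivative $\sigma'(u)/\sigma'(u+d)=1+o(1)$, uniformly on this range. Enlarge the chords in \eqref{eq:two} by replacing $d$ with $D$ in their widths. They remain inside $I$. Integrating over $u$ and applying Lemma~\ref{lem:chord},
\[
(1-o(1))\,|I|\,\frac{\rho}{1+\rho}\log\frac1\alpha\le\frac{\rho\,\eps^2}{8m_I^2}\Big((z'+q')(x_2)-(z'+q')(x_1)\Big).
\]
Over any fixed finite family of nonoverlapping intervals, the increments of $z'+q'$ sum to at most $2M$. Hence
\[
\liminf\frac{M\eps^2}{\log(1/\alpha)}\ge\frac4{1+\rho}\sum_Im_I^2\,|I|.
\]
Let $\rho\to0$ and take the supremum over families. The right side becomes
\[
4\int_\R\sigma'(u)^2\,du=4\int_0^1\theta(1-\theta)\,d\theta=\frac23. \tag*{\qed}
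\]

\subsection{Proof of Theorem \ref{thm:freelow}}

Write $\theta=\theta_0$. All estimates below are uniform in $\theta\in[\frac14,\frac34]$. Set
\[
M=\lfloor H^{1/k-\eta}\rfloor,\qquad\gamma=H^{-1/2+\eta/4},\qquad R=H^{\eta/20},\qquad T=R/\gamma^2.
\]
Truncate the procedure as follows. It stops with an \emph{alarm} when it declares a coin or moves to a state above $M$. After any other flip it is killed with probability $1/T$. The truncated procedure has $M$ states and makes at most $T$ flips in expectation on any source of coins. Let $D(\cdot)$ be its alarm probability.

Let $B$ be the bag $(\frac12,\theta-\frac\gamma2,\theta+\frac\gamma2)$, and let $U$ be the source in which all coins have bias $\theta$. By efficiency, the original procedure declares a coin on $B$ after $O(\gamma^{-2}H^{\eta/40})=o(T)$ flips in expectation. So $D(B)=1-o(1)$. Steps 1 and 2 show that $D(U)=1-o(1)$ for most $\theta$.

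\medskip\noindent\textbf{Step 1: two coins.}
Apply Lemma~\ref{lem:tree} to the chain of states and types, varying one of the two biases at a time. The derivative of $\log D$ in either logit is at most $2M$ in absolute value. So $|\log D(B)-\log D(U)|=O(M\gamma)=o(1)$.

\medskip\noindent\textbf{Step 2: one coin.}
Let $m=\lceil(\gamma R)^{-2}\rceil$. Let $B'$ be the source in which each coin is drawn from $B$ but has its bias changed to $\theta$ after its $m$th flip. We compare $B'$ first with $B$ and then with $U$.

Let $f_s(x)$ be the alarm probability from state $s$ when the held coin has bias $\sigma(x)$ and later coins come from $B$. Let $Q(y)=\sum_jQ_jy^j$ be the denominator of the truncated single-coin chain. It does not depend on $\theta$. Put $q(x)=\log Q(e^x)$ and $\pi_x(j)=Q_je^{jx-q(x)}$. The numerators of the absorption probabilities from $s$ sum to $Q$, so
\[
f_s(x)=\sum_j\phi_j\,\pi_x(j)\qquad\text{for some }\phi_j\in[0,1]\text{ not depending on }x.
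\]
The symmetrized KL divergence between $\pi_x$ and $\pi_u$ is $(x-u)(q'(x)-q'(u))$. Take $u=\logit\theta$ and $x=\logit(\theta\pm\gamma/2)$, so that $|x-u|\le4\gamma$ for large $H$. By Pinsker's inequality,
\[
|f_s(x)-f_s(u)|\le\omega(u),\qquad\text{where }\ \omega(u)^2=4\gamma\big(q'(u+4\gamma)-q'(u-4\gamma)\big).
\]
We have $\int_\R\omega^2\le32\gamma^2M\le32H^{-\eta/2}$. So $\omega\le H^{-\eta/5}$ for all $\theta$ outside a set of measure $O(H^{-\eta/10})$.

Pass from $B$ to $B'$ by changing the coins one at a time, in the order drawn. Changing coin $i$ alters the alarm probability by at most $\omega(u)$ times the probability, under $B'$, that coin $i$ is flipped at least $m$ times. These probabilities sum to at most $T/m\le R^3$. Outside the exceptional set,
\[
|D(B)-D(B')|\le R^3H^{-\eta/5}=o(1).
\]

The comparison of $B'$ with $U$ is an adaptive form of the fourth-order bound for mixtures in \cite{JHR}. Let $Y_n$ be the log-likelihood ratio of bias $\theta+\gamma/2$ to bias $\theta-\gamma/2$ after $n$ flips of a coin. Under $B'$, the conditional probability that the next flip is heads equals $\theta+\frac\gamma2\tanh(Y_n/2)$ if $n<m$, and $\theta$ otherwise. In the chain rule for the KL divergence of the run under $U$ from the run under $B'$, this flip contributes $O(\gamma^2Y_n^2)$ in the first case and zero in the second.

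Under $U$ we have $Y_n=N_n+O(n\gamma^2)$, where $N$ is a martingale with increments $O(\gamma)$. Let $\nu$ be the number of flips of the coin, capped at $m$. Conditionally on the history before the coin is drawn,
\[
\E\sum_{n<\nu}Y_n^2\le2\sum_{n<m}\E N_{n\wedge\nu}^2+O(m^2\gamma^4)\,\E\nu=O(m\gamma^2)\,\E\nu,
\]
since $\E N_{n\wedge\nu}^2=O(\gamma^2)\E\nu$ and $m\gamma^2\le1$. Summing over coins, the divergence is $O(m\gamma^4T)=O(1/R)$. Pinsker's inequality gives $|D(B')-D(U)|=o(1)$.

\medskip\noindent\textbf{Step 3: the given bag.}
On $U$ the procedure declares with probability at most $\delta$ (this is Claim 1 of \cite{JHR}). Indeed, on the bag $(\alpha',\theta,\theta+\eps)$ with $\alpha'\to0$, any fixed number of initial coins are all light with probability tending to one. Since $D(U)=1-o(1)$, the truncated run on $U$ moves above state $M$ with probability at least $1-\delta-o(1)$.

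Finally, compare the truncated run on $U$ with that on $(\alpha,\theta,\theta+\eps)$. If the set of indices of the heavy coins is fixed, the KL divergence is $\kl(\theta,\theta+\eps)$ times the expected number of flips that these indices receive under $U$. Each index is heavy with probability $\alpha$. By convexity, the unconditional divergence is at most
\[
\alpha T\kl(\theta,\theta+\eps)=O(T/H)=o(1).
\]
Pinsker's inequality completes the proof. \qed

\section{Proofs of Upper Bounds}

For the $t$-walk on a coin of bias $\theta$, let $r$ be the ratio of the probability of a down step to that of an up step. With $\mu=(\theta-t)/2$ we have $r=\frac{1-\mu}{1+\mu}$. Therefore
\begin{equation}\label{eq:r}
\log r=0\ \text{ at }\theta=t,\qquad\frac{\partial\log r}{\partial\theta}\le-1.
\end{equation}

\subsection{Proof of Lemma \ref{lem:locate}}

Let $n=\lceil\log_2(4/w)\rceil$. The routine keeps an interval $[a,b]$, initially $[0,1]$, and passes through levels $j=3,\dots,n$. At level $j$ put
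\[
h=2^{-j},\qquad K_j=\big\lceil2^j\big(\log(32/\beta)+n-j\big)\big\rceil.
\]
The interval enters the level with length $8h$. Four \emph{cuts}, each removing $h$ from one end, reduce its length to $4h$. After level $n$ the length is at most $w$, and the routine returns $b$, which is a multiple of $2^{-n}$.

A cut consists of repeated attempts. An attempt picks $t\in\{a+2h,a+3h\}$ uniformly and runs the $t$-walk from $0$. If the walk reaches $K_j$, the cut increases $a$ by $h$. If it reaches $-K_j$, the cut decreases $b$ by $h$. After any other flip, the attempt is abandoned with probability $h/(8K_j)$.

One of the two choices of $t$ has $|\theta-t|\ge h/2$. Its walk exits in expected time at most $4K_j/h$, so it is abandoned with probability at most $1/2$. Thus a cut takes at most four attempts in expectation, each of mean length at most $8K_j/h$.

A cut can lose $\theta$ only if $\theta<a+h$ and the walk reaches $K_j$, or if $\theta>b-h\ge a+4h$ and the walk reaches $-K_j$. In either case $|\log r|\ge h$ by \eqref{eq:r}, and the walk must move against its drift. By the gambler's ruin formula, an attempt does this with probability at most $e^{-hK_j}$. The total error probability is at most $\sum_j16\cdot\frac\beta{32}e^{j-n}\le\beta$.

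A state at level $j$ records $a$, the length of the interval, the choice of $t$ and the counter. So the level uses $O(2^jK_j)$ states and $O(2^jK_j)$ expected flips. The sum over $j$ is $O(4^n\log(1/\beta))$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

We first analyze steps 2 and 3 of Algorithm 2 for a general walk, without aborts.

\begin{lemma}\label{lem:walk}
Suppose that on a coin of type $i$ ($0$ for light, $1$ for heavy) the counter moves up with probability $p_i>0$, moves down with probability $p_i'>0$, and otherwise stays put. Let $\mu_i=p_i-p_i'$ and $r_i=p_i'/p_i$.
\begin{enumerate}
\item[(a)] A candidate of type $i$ is declared with probability $a_i=\big(\sum_{j=0}^{J-1}r_i^j\big)^{-1}\le r_i^{-(J-1)}$.
\item[(b)] If $r_0\ge e^{\xi}\max\{1,r_1\}$ with $\xi>0$, the declared coin is light with probability at most $e^{-\xi(J-1)/2}/\alpha$.
\item[(c)] If $\mu_0<0<\mu_1$, the expected total number of steps is at most $1/(\alpha|\mu_0|\mu_1)+J/\mu_1$.
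\item[(d)] If $p_0,p_1\ge1/4$ and $r\ge\max\{1,r_0,r_1\}$, the expected total number of steps is at most $2J^2r^J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the gambler's ruin formula.

For (b), the function $\varphi(x)=\log\sum_{j<J}e^{jx}$ is increasing and convex, with $\varphi'(0)=(J-1)/2$. So $\log(a_1/a_0)\ge\varphi(\log r_0)-\varphi(\log r_0-\xi)\ge\xi(J-1)/2$. The probability in question is at most $a_0/(\alpha a_1)$.

For (c), optional stopping bounds the expected number of steps on a light candidate by $1/|\mu_0|$, and on a heavy one by $Ja_1/\mu_1$. The expected number of candidates is at most $1/(\alpha a_1)$, and $a_1\ge1-r_1\ge\mu_1$. Apply Wald's identity.

For (d), define $f(1)=0$ and $f(j+1)-f(j)=4jr^j$. At position $j$, on either type of coin, the expected increase of $f$ is
\[
4p_i\,j\,r^j-4p_i'\,(j-1)\,r^{j-1}\ge4p_ir^j\ge1.
\]
This includes $j=1$, where a down step resets the counter to $1$. So the expected number of steps is at most $f(J)\le2J^2r^J$.
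\end{proof}

\begin{lemma}\label{lem:round}
Run a round with inputs $\alpha,\eps,\delta$ on any bag $(\alpha^*,\theta_0,\theta_1)$. It makes at most $T'$ flips in expectation, and it declares a light coin with probability at most $\delta/16+T'\delta^2$.

Suppose also that $\alpha^*\ge\alpha$ and $\theta_1-\theta_0\ge\eps$. Then it declares a light coin with probability at most $\delta/8$. Moreover, for an absolute constant $C_0$, it declares some coin with probability at least $1/8$ in each of these cases:
\begin{enumerate}
\item[(i)] $T'\ge C_0T_0$, and either $\theta_0$ is known, or two coins are held, or $w=\eps/4$;
\item[(ii)] $T'\ge C_0J^2e^{3wJ}$, one coin is held, and $\eps\le w\le1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the two-coin version, conditionally on the bias $x$ of the reference coin, the counter performs the $t$-walk with $t=x+\eps/2$, at two flips per step. So we may treat this version, and the one for known $\theta_0$, as having an exact \textsc{Locate}.

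The bound on flips follows from the aborts. If \textsc{Locate} is accurate, then $t\ge\theta_0+\eps/2$ for either type of reference coin, and \eqref{eq:r} gives $r_0\ge e^{\eps/2}$. By Lemma~\ref{lem:walk}(a), each light candidate is then declared with probability at most $\delta^2$. There are at most $T'$ candidates in expectation, which gives the first error bound.

Under the additional assumptions, \eqref{eq:r} also gives $r_0\ge e^\eps r_1$. Lemma~\ref{lem:walk}(b) with $\xi=\eps/2$ bounds the error after an accurate \textsc{Locate} by $\delta/16$. Aborts only remove declarations, so the total error is at most $\delta/8$.

Consider now the round without aborts, and let $F$ be its number of flips. Let $G$ be the event that the reference coin is light and \textsc{Locate} is accurate. Then $\P(G)\ge1/4$, and so
\begin{equation}\label{eq:decl}
\P(\text{the round with aborts declares})\ge\frac14-\frac{\E[F\mathbf1_G]}{T'}.
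\end{equation}
In case (i), on $G$ we have $\mu_0\le-\eps/4$ and $\mu_1\ge\eps/8$. Lemmas~\ref{lem:locate} and \ref{lem:walk}(c) give $\E[F\mathbf1_G]=O(H+\lambda/\eps^2)=O(T_0)$.

In case (ii), on $G$ both drifts are at least $-w$. So $p_i\ge1/4$ and $r_i\le\frac{1+w}{1-w}\le e^{3w}$. Lemmas~\ref{lem:locate} and \ref{lem:walk}(d) give $\E[F\mathbf1_G]=O(J^2e^{3wJ})$.
\end{proof}

We now prove the theorem, with $C\ge8C_0$. Take $T'=T/8$ and repeat rounds, reusing the same states. Suppose a round declares with probability at least $1/8$, and declares a light coin with probability at most $\delta/8$. Then there are at most eight rounds in expectation, and the procedure is $(\delta,T)$-correct. Note that $J\le10\lambda/\eps$.

The version for known $\theta_0$ has at most $J$ states. The two-coin version has at most $3J$, since at each counter value it is either about to flip the reference coin or is storing $Y$. Both are covered by case (i).

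The one-coin version has $O(\lambda/w^2+J/w)=O(\lambda/(\eps w))$ states when $w\ge\eps/4$. If $L<120\lambda$, take $w=\eps/4$. Case (i) applies, and the number of states is $O(\lambda/\eps^2)=O(\lambda^2/(\eps^2L))$.

If $L\ge120\lambda$, take $w=\min\{\frac12,\frac{\eps L}{120\lambda}\}\ge\eps$. Then
\[
J^2e^{3wJ}\le L^2e^{L/4}/\eps^2,\qquad T=\delta e^L/\eps^2\ge e^{L/2}/\eps^2.
\]
Since $T\ge CT_0$ implies $L\ge\log C$, case (ii) applies if $C$ is large enough. The number of states is $O(\lambda/\eps+\lambda^2/(\eps^2L))$. \qed

\subsection{Proof of Theorem \ref{thm:sharpup}}

Fix $\eta\in(0,\frac1{10})$. Put $\zeta=(\frac12-2\eta)\eps$, $\beta=\delta/16$ and $T'=T/8$. Change the one-coin round in three ways.
\begin{itemize}
\item Obtain $x$ from $\textsc{Locate}(\eta\eps,\beta)$, and let $t$ be the largest multiple of $\eps/2$ not exceeding $x+(1-2\eta)\eps$. Then $t>0$. Abort if $t\ge1$.
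\item On heads, move the counter up with probability $1-t$. On tails, move it down with probability $t$. Otherwise leave it in place.
\item Use the height $J_t=1+\big\lceil\big(t(1-t)+\eps\big)\log(T'/\beta)/\zeta\big\rceil$.
\end{itemize}
On a coin of bias $\theta$, this walk has drift $\theta-t$ and satisfies $\log r=\logit t-\logit\theta$.

If \textsc{Locate} is accurate, then $t\ge\theta_0+\zeta$, and so
\[
\log r_0\ge\int_{t-\zeta}^t\frac{d\theta}{\theta(1-\theta)}\ge\frac{\zeta}{t(1-t)+\eps}.
\]
By Lemma~\ref{lem:walk}(a), each light candidate is then declared with probability at most $\beta/T'$. The round therefore declares a light coin with probability at most $2\beta=\delta/8$.

On the event $G$ we also have $t\le\theta_1-\eta\eps<1$. So $\mu_0\le-\eps/4$ and $\mu_1\ge\eta\eps$. By Lemmas~\ref{lem:locate} and \ref{lem:walk}(c),
\[
\E[F\mathbf1_G]=O_{\eta,\delta}\big(H+\eps^{-2}\log T\big)=O_{\eta,\delta}(H)=o(T).
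\]
By \eqref{eq:decl}, the round eventually declares with probability at least $1/8$. Repeating it gives a $(\delta,T)$-correct procedure.

The number of states is at most
\[
O_{\eta,\delta}(\eps^{-2})+\sum_{t\in\frac\eps2\mathbb Z\cap(0,1)}J_t
=\frac2\eps\Big(\frac16+o(1)\Big)\frac{\log(1/\alpha)}{\zeta}
=\frac{\frac23+o(1)}{1-4\eta}\cdot\frac{\log(1/\alpha)}{\eps^2}.
\]
Let $\eta\to0$. \qed

\subsection{Proof of Theorem \ref{thm:freeup}}

In stage $\ell$ we have $T_0(\alpha_i,\eps_i,\delta_\ell)=2^\ell+2^{\ell-i}\log(1/\delta_\ell)$, so $T'=O(2^\ell/\delta_\ell)$. By the first part of Lemma~\ref{lem:round}, each round declares a light coin with probability $O(2^\ell\delta_\ell)$, on any bag. The total error probability is $O(c\delta\sum_\ell\ell2^{-\ell})$, which is at most $\delta$ for small $c$.

A round with indices $(\ell,i)$ has $O\big(2^{(\ell-i)/k}(\ell+\log\frac1\delta)\big)$ states. Summing over $i$, stage $\ell$ has $O\big(2^{\ell/k}(\ell+\log\frac1\delta)\big)$ states and makes $O\big(2^\ell(\ell+\log\frac1\delta)\big)$ flips in expectation.

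Let $\ell_*=\lceil\log_2(256H)\rceil$, and choose $i\ge1$ with $\alpha/2<\alpha_i\le\alpha$. For $\ell\ge\ell_*$,
\[
\eps_i^2=\frac1{\alpha_i2^\ell}\le\frac{(\theta_1-\theta_0)^2}{128}.
\]
So $i\le\ell-7$ and $\eps_i\le\theta_1-\theta_0$. By Lemma~\ref{lem:round}(i), each stage $\ell\ge\ell_*$ that is reached fails to halt with probability at most $(7/8)^{12}<1/4$. Stage $\ell_*+j$ is thus reached with probability at most $4^{-j}$. Summing the flips and the states of the stages against these probabilities gives both bounds. \qed

\end{document}
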